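# Strategizing against No-regret Learners in Random Games

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a strategic player gain from a no-regret learner in a typical game? We answer this question for $n\times n$ games with independent standard Gaussian payoffs. The Stackelberg value, which is the most a no-swap-regret learner concedes, is asymptotic to $\sqrt{(1+\sqrt2)\ln n}$. The optimal per-round utility against a mean-based learner, such as Multiplicative Weights, is asymptotic to $\sqrt{(7/2)\ln n}$. Against the most exploitable no-regret learner it is asymptotic to $\sqrt{4\ln n}$. Thus mean-based learners are exploitable with probability tending to one, and the optimal gain over the Stackelberg value tends to about $20.4\%$. A fixed schedule of pure actions with harmonic phase lengths approaches this gain against every mean-based learner, and no adaptive strategy does asymptotically better against any of them.

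## 1 Introduction

Suppose that an *optimizer* plays a bimatrix game for $T$ rounds against a *learner* who runs a no-regret algorithm. Deng, Schneider and Sivan [2019] showed that a no-swap-regret learner holds the optimizer to the Stackelberg value of the game. They also gave a $2\times3$ example in which mean-based learners concede strictly more, and they expressed optimal play against such learners as a control problem.

Their example is designed to be exploited, and other games can be designed so that mean-based learners concede nothing extra. Which behavior is typical? If the payoffs are drawn at random, can the optimizer beat the Stackelberg value, and what is the value of the control problem?

**Our results.** Draw all $2n^2$ payoffs of an $n\times n$ game independently from $N(0,1)$. Let $T\to\infty$ for the realized game, and then let $n\to\infty$. With probability tending to one, the optimizer's best per-round utility is as follows, up to a factor $1+o(1)$.

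| Learner | Optimizer's utility | Result |
|---|---|---|
| any no-swap-regret learner | $\sqrt{(1+\sqrt2)\ln n}$ | Theorem 5 |
| any mean-based learner | $\sqrt{(7/2)\ln n}$ | Theorems 7 and 9 |
| the most exploitable no-regret learner | $\sqrt{4\ln n}$ | Theorem 6 |

The middle line is our main result. It solves the control problem asymptotically for Gaussian games. The ratio of its value to the Stackelberg value converges in probability to $\sqrt{7/(2+2\sqrt2)}=1.204\ldots$

To see where the constant comes from, measure payoffs in units of $\sqrt{2\ln n}$. The freedom to select one row or column out of $n$ buys one unit of squared payoff. A cell selected together with its row and column can therefore pay the optimizer $\sqrt2$. However, a mean-based learner plays that column only while it leads the other $n-1$, and some of the budget must be spent on keeping it ahead. With phases of lengths roughly $1/K,\dots,1/3,1/2,1$, this costs $1/4$ per phase, leaving a payoff of $\sqrt{2-1/4}$. Most of our work goes into proving that no strategy pays less than $1/4$, even if it reuses rows and has arbitrarily many phases.

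**Comparison to prior work.** Braverman et al. [2018] introduced mean-based learners and exploited them in auctions. The idea of first building a lead for some actions and then profiting from it appears there, in Deng et al. [2019], and in the contracts of Guruganesh et al. [2024]. Those results rely on special payoff structure.

For general games, Brown et al. [2023] characterize the utility against the most exploitable no-regret learner by a linear program, and construct games where mean-based learners concede less. They leave open which games allow the optimizer to beat the Stackelberg value against mean-based learners, and by how much. We show that their separation and that of Deng et al. hold simultaneously in a typical large game, and we find the size of both.

The closest work on random games is by Su and Vlatakis-Gkaragkounis [2026]. Building on Assos et al. [2024], they exploit Follow-the-Regularized-Leader in random *zero-sum* games, where the gain against a no-regret learner is necessarily $o(T)$. Our gain is linear in $T$ and is a constant fraction of the total utility. We know of no earlier determination of the mean-based value, or of the Stackelberg constant, for Gaussian games.

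**Other related work.** Assos et al. [2025] prove that near-optimal play against Multiplicative Weights is computationally hard in the worst case. Letchford et al. [2014] study the value of commitment, including its average over randomly drawn games. Cosson and Massoulié [2026] study the value of Gaussian zero-sum games.

Our proofs use the second-moment method for small subgraphs [Bollobás, 1981], Gordon's comparison theorem [Gordon, 1985], and Maurey's sampling argument [Pisier, 1981]. Lemma 10 was motivated by the Hardy–Copson inequality $\int_0^\infty f\le\int_0^\infty(\frac1t\int_t^\infty f^2)^{1/2}dt$ [Hardy et al., 1934, Theorem 337]. The exponential moment over polytopes in the proof of Lemma 11 is the Wills functional [Vitale, 1996].

## 2 Model and Preliminaries

### 2.1 Games and learners

The optimizer chooses a row $i\in[n]$ and the learner chooses a column $j\in[n]$. They receive $u_O(i,j)$ and $u_L(i,j)$ respectively. The optimizer knows both matrices. The *Stackelberg value* $V$ is the maximum of $u_O(\alpha,j)$ over mixed strategies $\alpha$ and best responses $j$ to $\alpha$.

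A learner is *no-regret* if her expected gain from replacing all her actions by the best single column in hindsight is $o(T)$. She is *no-swap-regret* if the same holds for the best replacement rule $[n]\to[n]$.

**Definition 1** (Braverman et al., 2018)**.** A learner is *mean-based* if there is $\gamma=\gamma(T)\to0$ with the following property. After any history, a column whose cumulative utility trails that of another column by more than $\gamma T$ is played with probability at most $\gamma$.

For a fixed game we define three more values.

- $U^-$ is the supremum of all $u$ such that one non-adaptive strategy earns $uT-o(T)$ in expectation against *every* mean-based learner.
- $U^+$ is the supremum, over adaptive strategies and over mean-based learners, of the limit superior of the optimizer's expected average utility.
- $W$ is defined like $U^+$, with no-regret learners in place of mean-based ones.

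Clearly $U^-\le U^+$. We use two known results. Against a no-swap-regret learner the optimizer earns at most $VT+o(T)$ [Deng et al., 2019]. The value $W$ is the maximum of $\mathbb E\,u_O(i,j)$ over distributions on cells satisfying $\mathbb E\,u_L(i,j)\ge\max_k\mathbb E\,u_L(i,k)$ [Brown et al., 2023, Proposition 1 and Theorem 4].

### 2.2 Random games

From now on all payoffs are independent standard Gaussians. We write
$$s=\sqrt{2\ln n},\qquad x_{ij}=u_O(i,j)/s,\qquad y_{ij}=u_L(i,j)/s.$$
An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. W.h.p. $\max|x_{ij}|\le\sqrt2+o(1)$, so we assume throughout that $|x_{ij}|\le2$. The parameter $\varepsilon>0$ is a small constant, and $O(\varepsilon)$ hides only absolute constants.

The first lemma tells us which small subgames the optimizer can find.

**Definition 2.** A *pattern* is a pair of real matrices $(x^*,y^*)$ of the same fixed size. The *cost* of a cell is $(x^*_{ij})^2+(y^*_{ij})^2$. The pattern is *admissible* if every nonempty rectangle $I\times J$ has total cost less than $|I|+|J|$.

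**Lemma 3.** *Fix an admissible pattern and $\delta>0$. W.h.p. there is a choice of distinct rows and distinct columns on which $(x,y)$ is entrywise within $\delta$ of the pattern, and such that every other column of $y$, restricted to these rows, has Euclidean norm at most $1+\delta$.*

Part (a) of the next lemma says that, whatever the optimizer plays, some column does well by chance. For $0<\theta\le1$ put
$$a(\theta)=\min\Big\{1,\frac{\ln(1/\theta)}{\ln n}\Big\}.$$

**Lemma 4.** *W.h.p. both of the following hold.*

*(a) For all $X\in\mathbb R^n$ with $0<\|X\|_1\le1$, we have $\max_j(y^{\mathsf T}X)_j\ge\big(1-a(\|X\|_2^2)-\varepsilon\big)\|X\|_2$.*

*(b) For all $f,g\in\mathbb R^n$, we have $|f^{\mathsf T}yg|\le(\ln n)\big(\|f\|_1\|g\|_2+\|f\|_2\|g\|_1\big)$.*

All lemmas are proved in the appendix.

## 3 Benchmarks for no-regret learners

### 3.1 The Stackelberg value

We first compute the value to be beaten. An asymptotically optimal commitment puts half its mass on one row and spreads the rest thinly.

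**Theorem 5.** *W.h.p. $V=(1+o(1))\sqrt{(1+\sqrt2)\ln n}$. The optimizer can earn this much per round, up to a factor $1+o(1)$, against every no-regret learner.*

*Proof.* Let $\kappa=\sqrt2-1$ and $\nu=\sqrt{2\kappa}$, so that $\nu^2+\kappa^2=1$. We must show that $V/s\to1/\nu$.

For the upper bound, let $z_{ij}=(\nu x_{ij}+\kappa y_{ij})/(1+\varepsilon)$. For a column $j$ and a set $I$ of $m$ rows, the chi-square tail bound gives
$$\Pr\Big[\sum_{i\in I}z_{ij}^2>m+1\Big]\le C_\varepsilon^m\,n^{-(1+\varepsilon)(m+1)}.$$
By a union bound, w.h.p. none of these events occurs. Then every column satisfies $\sum_{i:z_{ij}>1}(z_{ij}^2-1)\le1$. For $1\le z\le\sqrt2$ we have $(z-1)^2\le\kappa^2(z^2-1)$. By Cauchy–Schwarz, every mixed strategy $\alpha$ therefore satisfies
$$\sum_i\alpha_iz_{ij}\le1+\kappa\|\alpha\|_2.$$
If $j$ is a best response, Lemma 4(a) gives $\sum_i\alpha_iy_{ij}\ge\|\alpha\|_2-2\varepsilon$, because $\max_{\rho\le1}\rho\,a(\rho^2)\to0$. Subtracting yields $\nu\sum_i\alpha_ix_{ij}\le1+O(\varepsilon)$.

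For the lower bound, take a pattern with one column and $K+1$ rows. Its first cell is $(1-\varepsilon)\sqrt2(\nu,\kappa)$ and its other cells are $(1-\varepsilon)(\nu,\kappa)$. It is admissible, so Lemma 3 applies. Let $\alpha$ put mass $\frac12-\varepsilon$ on the first row and split the rest equally.

Since $\kappa(1+\kappa/2)=\frac12$, the chosen column gives the learner at least $(1-\varepsilon)(\frac12-\kappa^2\varepsilon)-\delta$. Every other column gives her at most $(1+\delta)\sqrt{(\frac12-\varepsilon)^2+1/K}$. As $\kappa^2<\frac12$, the chosen column is the unique best response for large $K$ and small $\delta$. It pays the optimizer $\nu/(2\kappa)-O(\varepsilon)=1/\nu-O(\varepsilon)$. A no-regret learner facing $\alpha$ plays this column in all but $o(T)$ rounds in expectation. ∎

### 3.2 The most exploitable learner

At the other extreme, the no-regret property alone lets the optimizer earn essentially his largest payoff.

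**Theorem 6.** *W.h.p. $W=(1+o(1))\sqrt{4\ln n}$.*

*Proof.* The upper bound is $\max x_{ij}\le\sqrt2+o(1)$. For the lower bound, apply Lemma 3 to the $K\times K$ pattern with diagonal cells $(\sqrt2-\varepsilon,\varepsilon)$ and zeros elsewhere. Under the uniform distribution on the diagonal, the learner gets at least $\varepsilon-\delta$. A fixed column gives her at most $\max\{\varepsilon/K+\delta,(1+\delta)/\sqrt K\}$, which is smaller for large $K$ and small $\delta$. Hence $W/s\ge\sqrt2-\varepsilon-\delta$. ∎

## 4 Exploiting mean-based learners

We now show that the value against mean-based learners lies strictly between these two benchmarks. We give the strategy first and then prove that it is optimal.

### 4.1 A harmonic schedule

The optimizer keeps a pool of columns just ahead of all the others. In each phase he collects a large payoff from one member of the pool and then lets that column fall behind. A smaller pool can be raised faster at the same cost, so the phases can grow longer.

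**Theorem 7.** *For every $\varepsilon>0$, w.h.p. $U^-\ge(\sqrt7/2-\varepsilon)s$. The strategy is pure, and the number of times it changes action depends only on $\varepsilon$.*

*Proof.* We choose a large $K$, then a small $\eta>0$, then a small $\delta>0$. For $m\in[K]$ let
$$c_m=\sqrt{m+1}-\sqrt m,\qquad t_m=\frac1{\sqrt{m(m+1)}}.$$
The pattern has $K$ columns, $K$ main rows and $2K+2$ warm-up rows. Its nonzero entries are the following.

- Main row $m$ has $x^*_{mm}=\sqrt7/2$, and $y^*_{mk}=c_m$ for all $k\le m$.
- Each warm-up row has $y^*$-entry $1/\sqrt{K+1}+k\eta$ in column $k$.

Charge one unit of each diagonal cell's cost to its column, and all other cost to the rows. Main row $m$ is charged $\frac34+mc_m^2<1$. A warm-up row is charged less than $1$ when $\eta$ is small. So the pattern is admissible, and Lemma 3 supplies a copy of it.

The optimizer plays each warm-up row for time $1/(2K+2)$. Then, for $m=K,K-1,\dots,1$, he plays main row $m$ for time $t_m$. The total time is $1+S$, where $S=\sum_mt_m$, and is rescaled to $T$ rounds.

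Let $X$ record the time spent on each row so far, and first suppose that $\delta=0$. We have
$$t_mc_m=\frac1{\sqrt m}-\frac1{\sqrt{m+1}},\qquad t_m^2=\frac1m-\frac1{m+1}.$$
At the end of phase $m$, each column $k\le m$ therefore has cumulative utility $1/\sqrt m+k\eta$. Each column outside the pattern has at most
$$\|X\|_2=\sqrt{\frac1m-\frac1{2K+2}}.$$
The same formulas, with $m=K+1$, hold at the end of the warm-up.

By convexity of the norm, column $m$ leads all outside columns by a positive margin throughout phase $m$. It leads the columns $k<m$ by at least $\eta$. The columns $k>m$ stay fixed at or below $1/\sqrt{m+1}+K\eta$. Column $m$ therefore leads them by at least $\eta$ once time $K\eta/c_m$ has elapsed in the phase. These margins do not depend on $n$, so they remain positive for small $\delta>0$.

While column $m$ leads by such a margin, a mean-based learner plays it with probability at least $1-n\gamma$, which tends to one as $T\to\infty$. Hence
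$$\frac{U^-}s\ge\frac{(\sqrt7/2-\delta)S-2-4\sum_mK\eta/c_m}{1+S}.$$
Since $S\to\infty$ as $K\to\infty$, the theorem follows. ∎

### 4.2 The cost of steering

To prove a matching upper bound, we describe arbitrary play in continuous time.

**Definition 8.** A *play* consists of a mixed strategy $\alpha(t)$ and a response $j(t)\in[n]\cup\{\text{idle}\}$, both piecewise constant on $[0,1]$. Put
$$X(t)=\int_0^t\alpha,\qquad Y(t)=y^{\mathsf T}X(t),\qquad L(t)=\max_jY_j(t),\qquad P_{ij}=\int_0^1\alpha_i(t)\mathbf 1[j(t)=j]\,dt.$$
It is a *$\delta$-play* if $Y_{j(t)}(t)\ge L(t)-\delta$ at all non-idle times.

**Theorem 9.** *W.h.p., for every $\delta\ge0$, every $\delta$-play satisfies*
$$\sum_{i,j}P_{ij}x_{ij}^2\le\frac74+O(\varepsilon)+n\delta.\tag{1}$$
*Consequently, w.h.p. both $U^-$ and $U^+$ equal $(1+o(1))\sqrt{(7/2)\ln n}$.*

The policies in the control problem of Deng et al. are the $0$-plays with no idle time, and the schedule of Theorem 7 defines such a policy. So the value of that problem has the same asymptotics.

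The proof combines a deterministic lower bound on the cost of steering with a probabilistic upper bound on the available budget. Given a play, label the columns played for positive time $1,\dots,K$, in order of the times $\tau_1\le\dots\le\tau_K$ at which they are last played. Put
$$w_i=X_i(1),\qquad v_k=\max_iP_{ik},$$
and let $i(k)$ be a row attaining this maximum. Since $X_i(\tau_k)\ge\sum_{j\le k:\,i(j)=i}v_j$,
$$\|X(\tau_k)\|_2^2\ge\sum_{j\le k}v_j^2.\tag{2}$$

Take any times $0=\sigma_0\le\sigma_1\le\dots\le\sigma_K\le1$ with $\sigma_k\ge\tau_k$, and any numbers $\ell_k\ge\|X(\sigma_k)\|_2$. Set $b_k=v_k/\ell_k\le1$. Let $h_j$ be the least $h\ge0$ with $\sum_{k\ge j}\min(h,b_k)^2=1$, or $\infty$ if there is none. Define vectors
$$\psi^j_k=\min(h_j,b_k)\,\mathbf 1[j\le k\le K],\qquad\psi^{K+1}=0,\qquad g^j=\psi^j-\psi^{j+1}.$$
The $h_j$ are nondecreasing, so only coordinate $j$ of $g^j$ is positive, and it is at most $b_j$. The norms $\|\psi^j\|_2$ are nonincreasing and at most $1$. Finally, put
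$$d_j=\sum_kg^j_k,\qquad C=\sum_j\big(X(\sigma_j)-X(\sigma_{j-1})\big)(\psi^j)^{\mathsf T}=\sum_jX(\sigma_j)(g^j)^{\mathsf T}.$$

The matrix $C$ is a test for steering. The inner product $\langle C,y\rangle=\sum C_{ik}y_{ik}$ measures how much the optimizer's rows raise the columns that are still to be played.

**Lemma 10.** *For every play and all such $\sigma_k$ and $\ell_k$, we have $0\le d_k\le b_k$ and*
$$\sum_kd_k\ell_k-\frac14\sum_{i:\,w_i>0}\sum_{k\le K}\frac{C_{ik}^2}{\min(w_i,v_k)}\ \ge\ \frac12\sum_kv_k-\frac14.$$

The budget bound applies to discretized tests. Let $\Gamma$ be the set of integer powers of $1+\varepsilon$ in $[n^{-4},1]$. Given labels $b_k\in\Gamma$ and positive integer labels $\beta_k\le\ln^8n$ on a set of columns, a *profile* is a vector of Euclidean norm at most $1$ of the form
$$\big(\min(h,b_k)\,\mathbf 1[\beta_k\ge\beta]\big)_k,\qquad h\in[0,\infty],\quad\beta\in\{1,\dots,\lfloor\ln^8n\rfloor\}.$$

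**Lemma 11.** *W.h.p. the following holds for every set of columns and all such labels. Let $p_i,q_k\in\Gamma$ satisfy $\sum p_i\le2$ and $\sum q_k\le2$. Let $0\le P_{ik}\le\min(p_i,q_k)$ with $\sum P_{ik}\le1$. Let each row $i$ of a matrix $C$ be $p_i$ times a convex combination of profiles. Write $a_i=a(p_i)$ and $a'_k=a(q_k)$. Then*
$$\begin{aligned}&\sum P_{ik}x_{ik}^2+\langle C,y\rangle-\frac14\sum\frac{C_{ik}^2}{\min(p_i,q_k)}\\&\quad\le\sum_i(1-a_i)p_i+\sum_k(1-a_k')q_k+\sum P_{ik}\Big(a_i+\min\big\{(a'_k-a_i)^+,\tfrac12\big\}\Big)+O(\varepsilon).\end{aligned}$$

When only boundedly many actions matter, the terms $a_i$ and $a'_k$ are negligible, and the right side gives each row and column a budget of one per unit of weight. These terms are needed for plays that use polynomially many actions.

*Proof of Theorem 9.* Assume the conclusions of Lemmas 4 and 11. Declare idle all times at which a column with $v_k<n^{-3}$ is played. This leaves $X$ unchanged and changes the left side of (1) by at most $4/n$. If no column remains we are done.

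**Step 1 (Discretization).** Let $\rho_k=\|X(\tau_k)\|_2$ and $\eta=(\ln n)^{-6}$. By (2), $n^{-3}\le\rho_k\le1$ and $\sum_kv_k^2/\rho_k^2\le1+6\ln n$. Group the columns into consecutive blocks according to the value of
$$\Big\lfloor\eta^{-1}\Big(\ln\rho_k^2+\sum_{j<k}v_j^2/\rho_j^2\Big)\Big\rfloor.$$
There are at most $\ln^8n$ blocks. Let $\beta_k$ be the index of the block of $k$, and let $\sigma_k$ be the largest $\tau_j$ in that block. Let $\ell_k$ be the least number that is at least $\|X(\sigma_k)\|_2$ and satisfies $v_k/\ell_k\in\Gamma$. Then $\rho_k\le\ell_k\le(1+2\varepsilon)\rho_k$.

Round $w_i$ and $v_k$ up to $p_i,q_k\in\Gamma$. If $\sigma_j>\sigma_{j-1}$, then $j$ begins a block, so $\psi^j$ is a profile. The zero vector is also a profile. Thus Lemma 11 applies to $P$ and $C$.

**Step 2 (Moving from $\sigma_j$ to $\tau_j$).** We claim that
$$\langle C,y\rangle=\sum_j\langle g^j,Y(\sigma_j)\rangle=\sum_j\langle g^j,Y(\tau_j)\rangle+o(1).\tag{3}$$
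The difference of the two sums is the sum of $(X(\tau_{j'})-X(\tau_{j'-1}))^{\mathsf T}yg^j$ over pairs $j<j'$ in the same block. Bisect each block recursively. This partitions the pairs into $O(\ln n)$ levels of rectangles $S\times S'$, where $S$ is an interval preceding the interval $S'$. The intervals on one level are disjoint.

A rectangle contributes $f^{\mathsf T}yg$, where $f$ is an increment of $X$ within the block and $g=\sum_{j\in S}g^j$. Since $X$ is nonnegative and coordinatewise nondecreasing, the definition of the blocks gives $\|f\|_2^2\le\eta\ell_j^2$ for all $j\in S$. Since $d_j\ge0$, we have $\|g\|_1\le2\sum_Sb_j$.

Next write $g=\psi-\psi'$, where $\psi=\psi^{\min S}$ and $\psi'=\psi^{\max S+1}$. Beyond $S$ we have $0\le\psi\le\psi'$, and also $\|\psi'\|_2\le\|\psi\|_2$. Hence $\|g\|_2^2\le2\sum_Sb_j^2\le2\eta$, where the last step holds because $S$ omits the last column of its block.

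On one level, the norms $\|f\|_1$ sum to at most $1$, and so do the $v_j$. By Lemma 4(b), each level contributes $O(\sqrt\eta\ln n)$. This proves (3).

**Step 3 (The test is large).** At time $\tau_j$, column $j$ is within $\delta$ of the maximum. The signs of the coordinates of $g^j$ then give $\langle g^j,Y(\tau_j)\rangle\ge d_jL(\tau_j)-\delta$. By Lemma 4(a) and $d_j\ell_j\le v_j$,
$$\langle C,y\rangle\ge\sum_jd_j\ell_j-\sum_jv_j\,a(\rho_j^2)-O(\varepsilon)-n\delta.$$

Call $j$ *early* if $\rho_j^2<n^{-\varepsilon}p_{i(j)}$. Fix $\theta\in\Gamma$, and let $k$ be the last early column with $p_{i(k)}=\theta$, if there is one. At most $2/\theta$ rows have $p_i=\theta$. So the $v_j$ of the early columns with $p_{i(j)}=\theta$ sum to at most
$$\sum_{i:\,p_i=\theta}X_i(\tau_k)\le\sqrt{2/\theta}\,\rho_k\le2n^{-\varepsilon/2}.$$
Summing over $\theta$, the early columns have total weight $o(1)$. Every other column has $a(\rho_j^2)\le a_{i(j)}+\varepsilon$. Put $\bar v=\sum v_k$ and $D=\sum v_ka_{i(k)}$. Lemma 10 now gives
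$$\langle C,y\rangle-\frac14\sum\frac{C_{ik}^2}{\min(p_i,q_k)}\ge\frac{\bar v}2-\frac14-D-O(\varepsilon)-n\delta.\tag{4}$$

**Step 4 (Comparing with the budget).** We bound the right side of Lemma 11 in three parts.

- We have $\sum_i(1-a_i)p_i+\sum P_{ik}a_i\le\sum p_i\le1+O(\varepsilon)$.
- Since $a'_k\ge a_{i(k)}$, the term for column $k$ and the remaining term for the cell $(i(k),k)$ together contribute at most $v_k(1-a_{i(k)}+\varepsilon)$.
- The remaining terms for all other cells contribute at most $(1-\bar v)/2$.

The total is at most $\frac32+\frac{\bar v}2-D+O(\varepsilon)$. Subtracting (4) proves (1).

Finally, fix the game and consider any optimizer facing any mean-based learner. Rescale a transcript to $[0,1]$, and mark a round idle if the learner's column trails by more than $\gamma T$. The result is a $\delta$-play with $\delta\to0$ as $T\to\infty$, and its expected idle time is at most $n\gamma\to0$. By (1) and Cauchy–Schwarz, $U^+\le s\sqrt{7/4+O(\varepsilon)}$. Theorem 7 gives the matching lower bound. ∎

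It remains open how these constants change when the two players' payoffs are correlated. At correlation $-1$ the game is zero-sum, and there is no linear gain against a no-regret learner. We also do not know the shortest horizon, as a function of $n$, at which the full gain is available against Multiplicative Weights.

## Appendix

### Proof of Lemma 3

Let the pattern have $m$ rows and columns in total. Let $N$ count the ordered choices of rows and columns that match it within $\delta$, and let $\pi$ be the probability that one choice does. Then $\mathbb EN=(1+o(1))n^m\pi$. A cell of cost $c$ is matched with probability $\Omega(n^{-c})$.

Choices that share no cell are independent. There are $O(n^{2m-|I|-|J|})$ pairs whose shared cells occupy the rectangle $I\times J$ of the first choice. Each such pair matches with probability $O(\pi^2n^{\operatorname{cost}(I\times J)})$. Admissibility gives $\operatorname{Var}N=o((\mathbb EN)^2)$, so w.h.p. $N\ge\mathbb EN/2$.

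Conditioning on a particular match does not affect the other columns. By the chi-square tail bound, one of them has restricted norm above $1+\delta$ with probability at most $n^{1-(1+\delta)^2+o(1)}=o(1)$. By Markov's inequality, w.h.p. fewer than $\mathbb EN/2$ matches have such a column. ∎

### Proof of Lemma 4

**Part (a).** Let $\mathcal U,\mathcal S$ be compact sets of unit vectors, and let $B=sy$. Write $\operatorname{w}(\mathcal S)=\mathbb E\max_{z\in\mathcal S}\langle g,z\rangle$ for a standard Gaussian vector $g$. Gordon's theorem gives
$$\mathbb E\min_{u\in\mathcal U}\max_{z\in\mathcal S}u^{\mathsf T}Bz\ge\operatorname{w}(\mathcal S)-\operatorname{w}(\mathcal U).$$
The min-max is a $1$-Lipschitz function of $B$, so w.h.p. it is within $s$ of its mean.

Fix $0<b<b'<1$ and $m=\lceil n^{b'}\rceil$. Let $\mathcal U$ consist of the unit vectors with $\|u\|_1\le n^{b/2}$, so that $\operatorname{w}(\mathcal U)\le2sn^{b/2}$. Let $\mathcal S=\{\mathbf 1_J/\sqrt m:|J|=m\}$. The mean of the largest $m$ of $n$ standard Gaussians has expectation $(\sqrt{1-b'}+o(1))s$, and $\operatorname{w}(\mathcal S)$ is $\sqrt m$ times this. Dividing by $s\sqrt m$, w.h.p. every $u\in\mathcal U$ satisfies
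$$\max_j(y^{\mathsf T}u)_j\ge\sqrt{1-b'}-o(1)\ge1-b'.$$
If $a(\|X\|_2^2)\le b$, then $X/\|X\|_2\in\mathcal U$. Finitely many pairs $(b,b')$ therefore cover all $X$ with $a(\|X\|_2^2)\le1-\varepsilon/2$.

For the remaining $X$, the average over columns suffices. It is at least $-\|X\|_2\|y\mathbf 1\|_2/n$, and w.h.p. $\|y\mathbf 1\|_2/n\le2/s$.

**Part (b).** By a union bound, w.h.p. all sets $I,J$ satisfy
$$|\mathbf 1_I^{\mathsf T}y\mathbf 1_J|\le2\sqrt{|I||J|(|I|+|J|)}\le2\big(|I|\sqrt{|J|}+|J|\sqrt{|I|}\big).$$
Write the positive and negative parts of $f$ and $g$ as integrals of indicators of their level sets. For $g\ge0$ sorted in decreasing order,
$$\int_0^\infty\sqrt{|\{g>t\}|}\,dt=\sum_kg_k(\sqrt k-\sqrt{k-1})\le\|g\|_2\sqrt{1+\ln n}.$$
This proves the claim, with $O(\sqrt{\ln n})$ in place of $\ln n$. ∎

### Proof of Lemma 10

**Step 1 (A continuum of columns).** For real $r\in(0,K]$, let $v(r),\ell(r),b(r)$ be the values at index $\lceil r\rceil$. Put $\lambda(r)=(\int_0^rv^2)^{1/2}$. By (2), $\lambda\le\ell$. Let $h(r)$ be the least $h\ge0$ with $\int_r^K\min(h,b)^2=1$, or $\infty$ if there is none. Thus $h(j-1)=h_j$. Define
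$$\phi(r,r')=\min(h(r),b(r')),\qquad c(r)=\phi(r,r),\qquad\Psi(r)=\int_r^K\phi(r,r')\,dr'.$$

The function $h$ is finite exactly on an interval $[0,r^*]$, possibly empty, where $\int_{r^*}^Kb^2=1$. On this interval it is continuous and strictly increasing, and $h(r^*)=\max_{r>r^*}b(r)$. So $\Psi$ is continuous and piecewise smooth.

Let $N(r)$ be the measure of $\{r'>r:b(r')>h(r)\}$. At all but finitely many points of $[0,r^*]$, differentiation gives $2Nhh'=c^2$ and $\Psi'=-c+Nh'$. Hence
$$-\Psi'=c-\frac{c^2}{2h}.$$
This also holds where $h=\infty$. It follows that $d_j=\Psi(j-1)-\Psi(j)\in[0,b_j]$. Integrating $-\Psi'\lambda$ by parts, with $d\lambda=v^2dr/(2\lambda)$, we get
$$4\sum_kd_k\ell_k=\int_0^K\Big(c-\frac{c^2}{2h}\Big)(4\ell-2\lambda)\,dr+\int_0^K\frac{v^2\Psi}\lambda\,dr.\tag{5}$$

**Step 2 (The quadratic term).** Put $\psi(t)=\psi^j$ on $(\sigma_{j-1},\sigma_j]$, and $\psi(t)=0$ after $\sigma_K$. Then $C_{ik}=\int\psi_k\,dX_i$. The function $\psi_k$ is nondecreasing up to $\sigma_k$ and zero afterwards.

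Fix $i$ and $k$. For each $j\le k$ with $i(j)=i$, let $I_j$ be the part of this integral over the times when column $j$ is played. These times have $dX_i$-measure $v_j$ and do not exceed $\sigma_j$, so $I_j\le v_j\psi^j_k$. Expanding the square and using $\psi_k(t)\le\psi^k_k$ in all other terms,
$$C_{ik}^2\le\sum_jI_j^2+(\psi_k^k)^2\Big(X_i(\sigma_k)^2-\sum_jv_j^2\Big).$$
By Cauchy–Schwarz, both $C_{ik}^2/w_i$ and $\sum_jI_j^2/v_j$ are at most $\int\psi_k^2\,dX_i$. Use the first bound if $w_i\le v_k$. Otherwise use the second, with the expansion above. In both cases,
$$\frac{C_{ik}^2}{\min(w_i,v_k)}\le\int\psi_k^2\,dX_i+\sum_j(v_j\psi^j_k)^2\Big(\frac1{v_k}-\frac1{v_j}\Big)^++\frac{(\psi^k_k)^2}{v_k}\Big(X_i(\sigma_k)^2-\sum_jv_j^2\Big).$$
Sum over $i$ and $k$. Since $\|\psi(t)\|_2\le1$, and since $h$ and $\lambda$ are nondecreasing,
$$\sum\frac{C_{ik}^2}{\min(w_i,v_k)}\le1+\iint_{r<r'}v(r)^2\phi^2\Big(\frac1{v(r')}-\frac1{v(r)}\Big)^+dr'\,dr+\int_0^K\frac{c^2(\ell^2-\lambda^2)}v\,dr.\tag{6}$$

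From now on, one-variable functions without arguments are evaluated at $r$. By (5) and (6), it suffices to prove $\int(A_1+A_2)\ge2\int v$, where
$$A_1=\Big(c-\frac{c^2}{2h}\Big)(4\ell-2\lambda)-\frac{c^2(\ell^2-\lambda^2)}v,\qquad A_2=v^2\int_r^K\Big[\frac\phi\lambda-\phi^2\Big(\frac1{v(r')}-\frac1v\Big)^+\Big]dr'.$$
Put $\omega=h\lambda$ and $\chi=(1-\omega/v)^+$, and define
$$R=\max_{0\le\mu\le1}(2\mu v-\mu^2\omega)=\frac{v^2}\omega(1-\chi^2),$$
with $R=0$ where $h=\infty$. We show that $A_1+R\ge2v$ pointwise and that $\int A_2\ge\int R$.

**Step 3 (The pointwise bound).** If $h\le b$, then $c=h$ and $h(\ell+\lambda)\le2v$. So
$$A_1=\omega+h(\ell-\lambda)\big(2-h(\ell+\lambda)/v\big)\ge\omega,$$
while $R\ge2v-\omega$.

If $h>b$, put $\mu=b/h$ and $\zeta=\lambda/\ell$. Then
$$A_1/v=2+(1-\zeta)^2-\mu(2-\zeta).$$
Using this $\mu$ in the definition of $R$ gives $R/v\ge\mu(2-\zeta)$. In both cases $A_1+R\ge2v$.

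**Step 4 (Reduction to one column).** For $r<r'$ define
$$Q=\frac12\int_r^{r'}\phi(r,t)^2dt\le\frac12,\qquad\Lambda=\frac{h(r)}{b(r')},\qquad u=1-\frac{\lambda(r)}{\lambda(r')}.$$
Suppose that $h(r)<\infty$. Then $\int_r^K\phi^2dr'=1$, and
$$\int_r^K\phi^2(\chi-Q)^+dr'=2\int_0^{1/2}(\chi-q)^+dq\le\chi^2.$$
Consequently $R\le(v^2/\omega)\int_r^K\phi^2\big(1-(\chi-Q)^+\big)dr'$. Also, $\lambda\le\ell$ implies $\omega/v(r')\le\Lambda(1-u)$, so
$$\Big(\frac\omega{v(r')}-\frac\omega v\Big)^+\le\big(\Lambda(1-u)-1+Q\big)^++(\chi-Q)^+.$$
Substituting these bounds and $\phi=b(r')\min(\Lambda,1)$ gives
$$A_2-R\ge\frac{v^2}\lambda\int_r^Kb(r')\,\Phi\,dr',\qquad\Phi=\begin{cases}\min\{1-1/\Lambda,\ u-Q/\Lambda\}&\text{if }\Lambda\ge1,\\-\Lambda\big(\Lambda(1-u)-1+Q\big)^+&\text{if }\Lambda\le1.\end{cases}$$
If $h(r)=\infty$, the same bound holds with $\Phi=u$, directly from the definition of $A_2$.

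Now exchange the order of integration. For fixed $r'<K$, the variable $u$ runs from $0$ to $1$ as $r$ runs from $r'$ down to $0$, and $v^2|dr|/\lambda=2\lambda(r')|du|$. It remains to show that $\int_0^1\Phi\,du\ge0$.

**Step 5 (The inequality for one column).** Regard $Q$ and $\Lambda$ as functions of $u$. Since $\phi(r,t)\le v(t)/\lambda(t)$, we have $Q\le\ln(\lambda(r')/\lambda(r))$. Hence
$$u\ge1-e^{-Q}\ge Q-Q^2/2.\tag{7}$$
If $\Lambda$ is always infinite, then $\Phi=u$ and we are done. Otherwise $\Lambda$ is finite, continuous and nonincreasing on an interval $[u_1,1]$, and $\Lambda(u_1)\ge1$ if $u_1>0$. On this interval,
$$1-2Q=\int_{r'}^K\min(h(r),b(t))^2dt>0.$$
So, as $u$ increases, $Q$ is nondecreasing and $\Lambda^2/(1-2Q)$ is nonincreasing.

Choose $u_0$ with $\Lambda(u_0)=1$. If there is no such point, take $u_0=1$ when $\Lambda>1$ throughout, and $u_0=0$ when $\Lambda<1$ throughout. Put $Q_0=Q(u_0)$. The function $(1-2q)/(1-q)^2$ decreases on $[0,\frac12]$. For $u_1\le u<u_0$ we therefore have $Q\le Q_0$ and
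$$\Lambda^2\ge\frac{1-2Q}{1-2Q_0}\ge\Big(\frac{1-Q}{1-Q_0}\Big)^2.\tag{8}$$
For $u>u_0$ all these inequalities are reversed.

Define $F=Q/\Lambda$ for $u<u_0$, and $F=Q_0$ for $u>u_0$. Then $0\le F\le Q_0$. We claim that
$$\Phi\ge\min(u,Q_0)-F\qquad\text{and}\qquad u\ge G(F),\quad\text{where }G(z)=z+Q_0z-\tfrac32z^2.\tag{9}$$
Both claims are immediate where $\Lambda=\infty$.

For $u>u_0$, the reversed form of (8) gives $\Lambda(1-u)-1+Q\le\Lambda(Q_0-u)$, so $\Phi\ge-(Q_0-u)^+$. By (7), $u\ge u_0\ge Q_0-Q_0^2/2=G(Q_0)$.

For $u_1\le u<u_0$, (8) gives $1-1/\Lambda\ge Q_0-F$, which proves the first claim. It also gives
$$Q_0-Q\le\tfrac12(1-2Q)(1-\Lambda^{-2})\le(1-2Q)(\Lambda-1).$$
Combining this with (7) and $Q=\Lambda F$,
$$u-G(F)\ge F\big(\Lambda-1-\tfrac12\Lambda^2F-Q_0+\tfrac32F\big)\ge\tfrac32F^2(\Lambda-1)^2\ge0.$$
This proves (9).

Since $Q_0\le\frac12$, the function $G$ is increasing on $[0,Q_0]$. So $F(u)>z$ implies $u\ge G(z)$, and
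$$\int_0^1F\,du\le\int_0^{Q_0}(1-G(z))\,dz=Q_0-\frac{Q_0^2}2=\int_0^1\min(u,Q_0)\,du.$$
By the first claim in (9), $\int_0^1\Phi\,du\ge0$. ∎

### Proof of Lemma 11

We prove a bound for the rows and columns of weight at least $\theta$, and then integrate over $\theta$.

**Step 1 (One rectangle).** Fix $\theta\in\Gamma$ and write $a=a(\theta)$. Fix a set $I$ of at most $2n^a$ rows and a set $J$ of columns. Fix their labels $p_i,q_k,b_k,\beta_k$, with $p_i,q_k\ge\theta$.

Consider the vectors $(\min(h,b_k)\mathbf 1[\beta_k\ge\beta])_{k\in J}$ that have $h\in\Gamma\cup\{0\}$ and norm at most $2$. There are at most $N=\ln^{10}n$ of them. Their convex hull contains the restriction to $J$ of every profile, because $\min(h,b_k)$ is affine in $h$ between consecutive grid points. Multiply coordinate $k$ by $p_i/(2\min(p_i,q_k))$, and call the resulting polytope $\Pi_i$. Its vertices have norm at most $\rho=p_i/\theta\in[1,n^4]$. Put
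$$H_i=\max_{z\in\Pi_i}\Big(2\sum_{k\in J}z_ky_{ik}-\|z\|_2^2\Big).$$

For a fixed $z$, the expectation of $n$ raised to the expression in parentheses is exactly $1$. Any $z\in\Pi_i$ is the mean of a random vertex. Replacing $z$ by the average of $m$ independent such vertices lowers the expression by at most $\rho^2/m$ in expectation. There are at most $\min\{N^m,(m+1)^N\}$ possible averages, so
$$\mathbb E\,n^{H_i}\le n^{\rho^2/m}\min\{N^m,(m+1)^N\}.$$
Taking $m=\lceil\rho\sqrt{\ln n}\rceil$ or $m=\lceil\rho^2\rceil$ gives, for large $n$,
$$\mathbb E\,n^{H_i}\le n^{\xi(p_i/\theta)},\qquad\xi(\rho)=\min\{\rho(\ln n)^{-1/3},\ \ln^{11}n\}.$$

For the optimizer's payoffs, let $\bar x_{ik}=x_{ik}\mathbf 1[|x_{ik}|\le2]$. Integrating against the Gaussian density gives $\mathbb E\,n^{(\bar x_{ik}^2-a)^+}\le1+2sn^{-a}$. Set
$$H=\sum_{I\times J}(\bar x_{ik}^2-a)^++\sum_{i\in I}H_i.$$
All summands are independent, so $\mathbb E\,n^H\le e^{4s|J|}\,n^{\sum_I\xi(p_i/\theta)}$.

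**Step 2 (All rectangles).** Each row and column has $n^{o(1)}$ possible labels, and $e^{4s}=n^{o(1)}$. Summing over $I$, $J$ and their labels,
$$\sum\mathbb E\,n^{H-\sum_I\xi(p_i/\theta)-(1-a+2\varepsilon)(|I|+|J|)}\le(1+n^{a-1-\varepsilon})^{2n}\le\exp(2n^{a-\varepsilon}).$$
By Markov's inequality, except with probability $|\Gamma|n^{-\varepsilon}=o(1)$, every choice of $\theta$, $I$, $J$ and labels satisfies
$$H\le(1-a+2\varepsilon)(|I|+|J|)+\sum_{i\in I}\xi(p_i/\theta)+n^{a-\varepsilon}+\varepsilon.\tag{10}$$
W.h.p. we also have $\bar x=x$. By a Chernoff bound, w.h.p. every row has at most $n^{(1-\varepsilon)/2}$ entries with $x_{ik}^2>\frac12+\varepsilon$. Assume all these events.

**Step 3 (Integration).** Take data as in the lemma, and put $m_{ik}=\min(p_i,q_k)$. For $t\in(0,1]$, let $\theta$ be $t$ rounded up to $\Gamma$. Let $I=\{i:p_i\ge t\}$ and $J=\{k:q_k\ge t\}$. Then $|I|\le\min(n,2/\theta)\le2n^{a(\theta)}$, and the vector $(C_{ik}/(2m_{ik}))_{k\in J}$ lies in $\Pi_i$. Substitute these vectors in (10) and integrate over $t$.

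The error terms are small, because
$$\int_0^{p_i}\xi(p_i/t)\,dt=O\Big(\frac{p_i\ln\ln n}{(\ln n)^{1/3}}\Big),\qquad\int_0^1n^{a(t)-\varepsilon}dt\le n^{-\varepsilon}(1+\ln n).$$
Since $a$ is nonincreasing, we obtain
$$\sum_{i,k}\int_0^{m_{ik}}(x_{ik}^2-a(t))^+dt+\langle C,y\rangle-\frac14\sum\frac{C_{ik}^2}{m_{ik}}\le\sum_i(1-a_i)p_i+\sum_k(1-a'_k)q_k+O(\varepsilon).\tag{11}$$

The average of $a$ over $(0,m]$ is at most $a(m)+1/\ln n$. Since $P_{ik}\le m_{ik}$, the integral for the cell $(i,k)$ is at least
$$P_{ik}\big(x_{ik}^2-\max(a_i,a'_k)-1/\ln n\big).$$
Use this bound in (11) for the cells with $a'_k-a_i\le\frac12$.

For the other cells, drop the nonnegative integral. These cells have $P_{ik}\le q_k\le p_in^{-1/2}$. By the bound on the number of large entries in a row, their total contribution to $\sum P_{ik}(x_{ik}^2-\frac12)$ is at most $\varepsilon+4n^{-\varepsilon/2}\sum_ip_i=O(\varepsilon)$. Adding the two estimates proves the lemma. ∎
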